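# Estimating the Sketched Wasserstein Distance without estimating the mixture weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sketched Wasserstein Distance ($W^S$) between two mixtures of the same $K$ components is the Wasserstein distance between their weights. It is usually estimated by first estimating these weights, and we ask how much accuracy this can cost. For known, well conditioned components, the cost is known to be at most logarithmic. We show that in general it is polynomial, and we find the exponent. We construct discrete components for which $W^S$ can be estimated from $N$ observations at rate $K/\sqrt N$, whereas the weights cannot be estimated faster than $K^{7/6}/\sqrt N$ and every plug-in estimator of $W^S$ inherits this slower rate. Conversely, for all components and all metrics of bounded aspect ratio, the asymptotic ratio of the two minimax risks is at most $K^{1/6+o(1)}$. For arbitrary metrics it is $O(K^{1/4})$. Both results come from a study of correlated Gaussian noise, where we show that the $\ell_1$ norm of a mean vector can be easier to estimate than the vector by a factor $K^{1/6}$, and by no larger power of $K$.

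**Keywords:** Mixture distribution, Wasserstein distance, nonsmooth functional, correlated noise, minimax lower bound, topic model.

## 1 Introduction

Bing, Bunea and Niles-Weed [2] lift a metric on a finite set of distributions to the set of their mixtures. They prove that the resulting distance, $W^S$, is a Wasserstein distance between mixture weights, and they estimate it by plugging in estimated weights. This paper asks whether the distance can be estimated much more accurately than the weights that define it. Two bodies of work bear on the question.

**Estimating distances between distributions.** When distributions are sampled directly, a nonsmooth distance is typically almost as hard to estimate as the distributions. For total variation, optimal estimators improve on the plug-in estimator by a logarithmic factor [7]. For Wasserstein distances in high dimension, plug-in estimators are optimal up to logarithmic factors [9, 13]. For $W^S$, the same conclusion is reached in [2] for well conditioned components, and in [3] for topic models with estimated components. These results do not cover a given set of components that are close to linearly dependent.

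**Estimating norms in Gaussian noise.** In white noise, the Euclidean norm of a $K$-dimensional mean is easier to estimate than the mean by a factor $K^{1/4}$, as in signal detection [6]. For the $\ell_1$ norm the gain is only logarithmic [5, 12]. Under correlated noise, minimax rates have been obtained for the Euclidean norm [19] and, with equal correlations, for the sum of the coordinates [11]. We know of no earlier result on the largest possible gain for the $\ell_1$ norm or for a transport norm.

### 1.1 The gap between two minimax risks

Let $A\in\mathbb R^{p\times K}$ be a known matrix with no zero row, whose columns are linearly independent elements of the simplex $\Delta_p$. We identify the columns with $[K]$ and equip them with a known metric $d$. The aspect ratio of this metric space is
$$\kappa=\frac{\max_{k,l}d(k,l)}{\min_{k\ne l}d(k,l)}.$$
By [2, Theorem 1], for $\alpha,\beta\in\Delta_K$,
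$$W^S(A\alpha,A\beta)=W(\alpha,\beta)=F(\alpha-\beta),\qquad F(\theta):=\max_{f\in\mathcal F}f^\top\theta, \tag{1}$$
where $W$ is the Wasserstein distance on $([K],d)$ and
$$\mathcal F=\{f\in\mathbb R^K: f_1=0,\ f_k-f_l\le d(k,l)\text{ for all }k,l\}.$$
Since $F$ ignores $\theta_1$, we also view it as a norm on vectors indexed by $\{2,\dots,K\}$.

We observe two independent i.i.d. samples of size $N$, from $A\alpha$ and $A\beta$. The minimax risks for the weights and for the distance are
$$R_N^{\rm w}=\inf_{\widehat\alpha}\sup_{\alpha}\mathbb E\,W(\widehat\alpha,\alpha),\qquad R_N^{\rm d}=\inf_{\widehat W}\sup_{\alpha,\beta}\mathbb E\,|\widehat W-W(\alpha,\beta)|,$$
where $\widehat\alpha\in\Delta_K$ is computed from the first sample. The triangle inequality gives $R_N^{\rm d}\le2R_N^{\rm w}$. We study the *gap*
$$\Gamma(A,d)=\limsup_{N\to\infty}\ R_N^{\rm w}/R_N^{\rm d}.$$

Let $M=A^\top\mathrm{diag}(A\mathbb 1)^{-1}A$. If $\kappa$ and $1/\lambda_{\min}(M)$ are bounded, then [2, Corollary 2 and Theorem 5] show that the two risks agree up to logarithmic factors. Our question is what happens when the condition on $M$ is removed.

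### 1.2 Our contributions

Our main result is that, for every fixed $\kappa_0\ge1$,
$$\sup\{\Gamma(A,d):\ A\text{ has }K\text{ columns},\ \kappa\le\kappa_0\}=K^{1/6+o(1)}. \tag{2}$$
At high accuracy, estimating the weights first can therefore inflate the required sample size by a factor $K^{1/3}$.

Section 2 treats the underlying Gaussian problem, where the exponent can be explained. When the noise lies in a generic subspace of dimension $m$, Theorem 1 estimates the $\ell_1$ norm with error $m^{-1/4}+\sqrt{m/K}$ relative to the size of the noise. The two terms balance at $m=K^{2/3}$. Theorem 2 shows that no covariance matrix permits a better exponent.

Section 3 returns to mixtures. Proposition 1 shows that $R_N^{\rm w}$ is, up to constants, the risk of the best plug-in estimator. Theorem 3 gives a finite sample separation, and Theorem 4 gives the converse.

**Notation.** We write $|\cdot|$ for the Euclidean norm, the modulus or the cardinality, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $K\ge3$, put $\ell=\sqrt{\log K\log\log K}$. Estimators may be randomized. Standard facts on concentration and Gaussian matrices are taken from [18].

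## 2 Estimating a transport norm in correlated Gaussian noise

Suppose that we observe $Y=\theta+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known and possibly singular. For a continuous functional $H$, define
$$\mathcal R(H,\Sigma)=\sup_{\Theta\text{ compact}}\ \inf_{\widehat H}\ \sup_{\theta\in\Theta}\mathbb E\,|\widehat H(Y)-H(\theta)|.$$
If $H$ is a norm, the plug-in estimator $H(Y)$ has maximum risk $\mathbb EH(\xi)$, attained at $\theta=0$.

### 2.1 An upper bound for noise in a generic subspace

**Theorem 1.** *Let $8\le m\le K$, and let $G\in\mathbb R^{K\times m}$ have i.i.d. standard normal entries. With probability at least $0.9$ over $G$, there is an estimator $\widehat H$ based on $Y=\theta+GZ/\sqrt m$, with $Z\sim\mathcal N(0,I_m)$, such that*
$$\sup_{\theta\in\mathbb R^K}\mathbb E\,\big|\widehat H-\|\theta\|_1\big|\le CK\Big(m^{-1/4}+\sqrt{m/K}\Big).$$

*Proof.* See Appendix A.1. □

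The plug-in risk in this model is of order $K$. To improve on it, we expand the norm in Fourier features indexed by the rows of $G$. Such features can be debiased by inverting the heat equation, an idea of Kolmogorov [10]. Applied to the $K$ features themselves, this works only up to frequencies of order $\sqrt{\log K}$. We first replace the sum over rows by a Gaussian integral, after which frequencies up to $m^{1/4}$ can be debiased. The replacement is a variant of the approximation of zonoids by zonotopes [4] and of random feature approximation [1], used in the reverse direction.

### 2.2 A minimax lower bound for every covariance

**Theorem 2.** *Let $K\ge3$, let $F$ be the norm (1) of any metric on $[K]$, and let $\Sigma\neq0$ be any covariance matrix on $\mathbb R^{K-1}$. Then*

(a) $\mathcal R(F,\Sigma)\ge c\,\mathrm{rank}(\Sigma)^{-1/4}\,\mathbb EF(\xi)$;

(b) $\mathcal R(F,\Sigma)\ge K^{-1/6}e^{-C\kappa\ell}\,\mathbb EF(\xi)$.

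*Proof.* See Appendix A.2. □

Part (a) is the classical detection argument [6]. The work lies in part (b). The product priors with matching moments used in [2, 5, 7] are not enough here, because correlations can reveal combinations of coordinates without any noise.

Our priors are built instead from densities $|\psi_{\rm even}\pm\psi_{\rm odd}|^2$. They are indistinguishable as soon as the two amplitudes can be told apart in the Fourier domain, which turns the lower bound into a decoding problem. This duality is borrowed from Regev's reduction [14] and from decoded quantum interferometry [8], although our proof is classical. For an arbitrary covariance the hidden message cannot be decoded, since rows may repeat. We arrange that its parity can be, and this suffices.

**Corollary 1.** *On $\mathbb R^K$, we have $\ \sup_{\Sigma\ne0}\ \mathbb E\|\xi\|_1/\mathcal R(\|\cdot\|_1,\Sigma)=K^{1/6+o(1)}$.*

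*Proof.* For the lower bound, use Theorem 1 with $m=\lfloor K^{2/3}\rfloor$. For the upper bound, apply Theorem 2(b) to the star with center $1$ and $K$ unit edges, for which $F=\|\cdot\|_1$ and $\kappa=2$. □

## 3 Estimation of $W^S$ between discrete mixtures

### 3.1 The risk of plug-in estimators

Call $\widehat W$ a *plug-in estimator* if $\widehat W=\rho(T,T')$, where $T$ is computed from the first sample, $T'$ is computed independently from the second, and $\rho$ is a measurable pseudometric on an arbitrary space. The estimator $F(\widehat\alpha-\widehat\beta)$ of [2] is of this form, with any choice of restricted or unrestricted weight estimators.

**Proposition 1.** *The infimum of the maximum risk over all plug-in estimators lies between $R_N^{\rm w}/4$ and $2R_N^{\rm w}$.*

*Proof.* See Appendix A.3. □

### 3.2 A finite sample separation

**Theorem 3.** *Let $d(k,l)=1$ for $k\ne l$. For every sufficiently large $K$, there is a matrix $A$ as in Section 1.1, with $p\le4K$, such that for all $N\ge1$,*
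$$R_N^{\rm d}\le\frac{CK}{\sqrt N},\qquad R_N^{\rm w}\ge c\,\min\Big\{\frac{K^{7/6}}{\sqrt N},\ \frac1{\sqrt{\log K}}\Big\}.$$

*Proof.* See Appendix A.4. □

Thus, for all $N\ge K^{7/3}\log K$, every plug-in estimator is suboptimal by a factor at least $cK^{1/6}$.

**Remark 1.** The separation is not caused by similar pairs of components. In the construction, all pairwise total variation distances equal $1/4+O(K^{-1/6}\sqrt{\log K})$. Taking $d$ to be total variation therefore changes $W$ into $W/4$, up to a relative error of this order. At $N=\lceil K^{7/3}\log K\rceil$, the ratio of the two risks is then still at least $cK^{1/6}/\log K$.

### 3.3 Optimality of the exponent

**Theorem 4.** *For all $K\ge3$ and all $A$ and $d$ as in Section 1.1,*
$$\Gamma(A,d)\le\min\big\{K^{1/6}e^{C\kappa\ell},\ CK^{1/4}\big\}.$$

*Proof.* See Appendix A.5. □

Theorems 3 and 4 prove (2), even when $\kappa_0$ grows as $o(\sqrt{\log K/\log\log K})$.

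**Remark 2.** Without any restriction on $\kappa$, our results only place the exponent between $1/6$ and $1/4$. Theorem 4 concerns the limit $N\to\infty$ for fixed $A$. The estimator in Theorem 1 is obtained by a duality argument, and we do not claim that it can be computed in polynomial time.

## A Proofs

### A.1 Proof of Theorem 1

Let $g_k$ be the rows of $G$. Put $T=m^{1/4}$, $\tau^2=2/m$ and $\mathsf B=\{x\in\mathbb R^m:|x|\le2\}$. For $b\in\mathbb R^K$, define
$$H_b(x)=\frac1K\|b+Gx\|_1,\qquad \phi_t(v)=e^{itv}-1-itv\,\mathbb 1\{t\le1\}.$$
Call a measurable function $u:(0,T]\times\mathbb R^m\to\mathbb C$ *admissible* if its real and imaginary parts lie in $[-1,1]$. With $g\sim\mathcal N(0,I_m)$, set
$$\Psi_b(x)=\mathrm{Re}\int_0^T\frac1K\sum_ke^{itb_k}\phi_t(\langle g_k,x\rangle)\frac{dt}{t^2},\qquad \Psi^u(x)=\mathrm{Re}\int_0^T\mathbb E_g\big[u(t,g)\phi_t(\langle g,x\rangle)\big]\frac{dt}{t^2}.$$
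Fix $G$ such that $\|G\|\le3\sqrt K$ and the conclusion of Lemma 1 below holds. This event has probability at least $0.9$.

*Step 1: localization.* Draw an independent copy $Z'$ of $Z$, and put
$$b=Y+GZ'/\sqrt m,\qquad y=-2Z'/\sqrt m,\qquad x=-(Z+Z')/\sqrt m.$$
Then $b$ and $y$ are known, and $\|\theta\|_1=KH_b(x)$. Moreover, $y=x+\tau Z''$ with $Z''$ standard normal and independent of $(b,x)$.

We have $|H_b(x)-H_b(0)|\le3|x|$. If we clip our estimate of $H_b(x)$ to $H_b(0)\pm6$, the error does not increase when $x\in\mathsf B$, and the event $x\notin\mathsf B$ contributes at most $Ce^{-cm}$ to the risk. It therefore suffices to estimate $H_b(x)$ from $y$, for fixed $b$ and uniformly over $x\in\mathsf B$. Since $|H_b-H_{b'}|\le\|b-b'\|_\infty$, rounding $b$ to a fine grid makes the resulting estimator measurable in $b$.

*Step 2: Fourier expansion.* The identity $|v|=\frac2\pi\int_0^\infty(1-\cos tv)t^{-2}dt$, truncated at $T$, gives
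$$\Big|H_b(x)-H_b(0)-\langle\lambda,x\rangle+\frac2\pi\Psi_b(x)\Big|\le\frac CT,\qquad \lambda=\frac2{\pi K}\sum_kg_k\int_0^1\frac{\sin(tb_k)}t\,dt.$$
The sine integral is bounded, so $|\lambda|\le C\|G\|/\sqrt K\le C$. Hence $\langle\lambda,y\rangle$ estimates $\langle\lambda,x\rangle$ with error at most $C/\sqrt m$. By Lemma 1, we may replace $\Psi_b$ by some $\Psi^u$ at a cost of $C\sqrt{m/K}$.

*Step 3: estimation of $\Psi^u(x)$.* In the definition of $\Psi^u(x)$, replace $\phi_t(\langle g,x\rangle)$ by
$$e^{it\langle g,y\rangle+t^2\tau^2|g|^2/2}-1-it\langle g,y\rangle\mathbb 1\{t\le1\}.$$
This is integrable in $g$ because $t^2\tau^2<1$. It differs from $\phi_t(\langle g,x\rangle)$ by
$$it\tau\langle g,Z''\rangle\big(e^{it\langle g,x\rangle}-\mathbb 1\{t\le1\}\big)+e^{it\langle g,x\rangle}Q_g, \tag{3}$$
where $Q_g=e^{it\tau\langle g,Z''\rangle+t^2\tau^2|g|^2/2}-1-it\tau\langle g,Z''\rangle$. We multiply (3) by $u(t,g)$, average over $g$, and bound the $L^2$ norm in $Z''$ of each term.

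By Bessel's inequality,
$$\Big|\mathbb E_g\big[u(t,g)\big(e^{it\langle g,x\rangle}-\mathbb 1\{t\le1\}\big)g\big]\Big|\le C\min(t,1).$$
The first term therefore has norm at most $Ct^2/\sqrt m$.

For the second term, a Gaussian computation gives $\mathbb E[Q_g\overline{Q_{g'}}]=e^z-1-z\ge0$, where $z=t^2\tau^2\langle g,g'\rangle$. Since $|u|^2\le2$, the squared norm is at most
$$2\,\mathbb E_{g,g'}(e^z-1-z)=2\big\{(1-4t^4/m^2)^{-m/2}-1\big\}\le Ct^4/m\qquad(t\le T).$$
Integrating against $t^{-2}dt$, Minkowski's inequality bounds the error in estimating $\Psi^u(x)$ by $CT/\sqrt m=Cm^{-1/4}$. Adding the errors from the three steps completes the proof. □

#### A.1.1 A lemma used in the proof of Theorem 1

**Lemma 1.** *With probability at least $0.95$ over $G$, for every $b\in\mathbb R^K$ there is an admissible $u$ with $\sup_{\mathsf B}|\Psi_b-\Psi^u|\le C\sqrt{m/K}$.*

*Proof.* Let $\nu$ range over signed measures on $\mathsf B$ of total variation norm at most one. Write $\phi_{t,\nu}(g)=\int\phi_t(\langle g,x\rangle)\,d\nu(x)$ and $|z|_1=|\mathrm{Re}\,z|+|\mathrm{Im}\,z|$. The functions $\Psi^u$ form a convex subset of $C(\mathsf B)$. By the Hahn–Banach theorem, the distance from $\Psi_b$ to this set equals
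$$\sup_\nu\Big\{\int\Psi_b\,d\nu-\sup_u\int\Psi^ud\nu\Big\}.$$
Maximizing over $u$ pointwise, we see that this is at most $\int_0^TD_t\,t^{-2}dt$, where
$$D_t=\sup_\nu\Big\{\frac1K\sum_k|\phi_{t,\nu}(g_k)|_1-\mathbb E|\phi_{t,\nu}(g)|_1\Big\}\ge0.$$
This bound does not involve $b$.

Apply symmetrization and the contraction principle to the real and imaginary parts. The resulting process is linear in $\nu$, so its supremum is attained at a signed point mass. With Rademacher signs $\varepsilon_k$, we obtain
$$\mathbb ED_t\le C\,\mathbb E\sup_{x\in\mathsf B}\Big|\frac1K\sum_k\varepsilon_k\phi_t(\langle g_k,x\rangle)\Big|.$$

The difference $|\phi_t(v)-\phi_t(v')|$ is at most $t^2(|v|+|v'|)|v-v'|$ for $t\le1$, and at most $\sqrt{2t|v-v'|}$ for $t>1$. Thus, for $x,x'\in\mathsf B$, the increment $\phi_t(\langle g,x\rangle)-\phi_t(\langle g,x'\rangle)$ has sub-exponential norm at most $Ca_t|x-x'|^{1/2}$, where $a_t=\min(t^2,\sqrt t)$.

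Chain from $x=0$, where the process vanishes, along $2^{-j}$-nets of cardinality at most $e^{Cm(j+1)}$. Bernstein's inequality gives
$$\mathbb ED_t\le Ca_t\sum_{j\ge0}2^{-j/2}\Big(\sqrt{\frac{m(j+1)}K}+\frac{m(j+1)}K\Big)\le Ca_t\sqrt{\frac mK}.$$
Since $\int_0^\infty a_tt^{-2}dt=3$, Markov's inequality finishes the proof. □

### A.2 Proof of Theorem 2

The proof uses Lemmas 2–4 of Appendix A.2.1.

*Proof of (a).* Let $m=\mathrm{rank}(\Sigma)$. Apply Lemma 2(iii) with $\theta_-=0$ and $\theta_+\sim\mathcal N(0,\tau^2\Sigma)$. The Kullback–Leibler divergence between the laws of the observations is $\frac m2\{\tau^2-\log(1+\tau^2)\}\le m\tau^4/4$, so we may take $\eta=\sqrt m\,\tau^2$. Gaussian concentration gives $\mathbb EF(\xi)^2\le C(\mathbb EF(\xi))^2$. Hence
$$2\mathcal R(F,\Sigma)\ge\tau\,\mathbb EF(\xi)\,(1-Cm^{1/4}\tau),$$
and we choose $\tau=cm^{-1/4}$. □

*Proof of (b).* Normalize the metric so that $1\le d(k,l)\le\kappa$ for $k\ne l$. Then
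$$\tfrac12\|\theta\|_1\le F(\theta)\le\kappa\|\theta\|_1.$$
With $C_1$ the constant of Lemma 3, put
$$L=2000\log K,\qquad D=K^{1/3},\qquad\Lambda=e^{(3C_1+1)\ell}.$$
We may assume that $K$ is large and that $\Lambda^{2\kappa}\le K$, since otherwise (b) follows from (a). In particular, $\kappa\le\log K$. Write $\Sigma=GG^\top$, let $g_2,\dots,g_K$ be the rows of $G$, and let $w(S)=\sum_{k\in S}|g_k|$.

*Step 1: a shell with little noise beyond it.* Partition $\{2,\dots,K\}$ into the shells
$$V_j=\{k:j/2\le d(1,k)<(j+1)/2\},\qquad2\le j\le2\kappa.$$
Choose $j_0$ to maximize $\Lambda^jw(V_j)$, so that $w(V_j)\le\Lambda^{j_0-j}w(V_{j_0})$ for all $j$. Let $O=\bigcup_{j>j_0}V_j$ and $O^c=[K]\setminus O$.

Sort the rows in $V_{j_0}$ by the dyadic size of their norms, discarding those below $w(V_{j_0})/(2K)$. One class $V$ satisfies $w(V_{j_0})\le Cw(V)\log K$. Both sides of (b) scale in the same way with $G$, so we may assume that $1/2<|g_k|\le1$ on $V$. With $n=|V|$, we have
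$$w(\{2,\dots,K\})\le C\Lambda^{2\kappa}n\log K,\qquad w(O)\le C\Lambda^{-1}n\log K. \tag{4}$$
Since $\mathbb EF(\xi)\le\kappa\,w(\{2,\dots,K\})$, it suffices to prove
$$\mathcal R(F,\Sigma)\ge nK^{-1/6}e^{-C\ell}. \tag{5}$$

*Step 2: a spectral dichotomy.* Let $\Pi$ project onto the eigenspaces of $\sum_{k\in V}g_kg_k^\top$ with eigenvalues greater than $D$. Its rank is at most $K/D=K^{2/3}$. If $|\Pi g_k|\ge1/4$ for at least half of the indices in $V$, then Lemma 2(i) and part (a), applied to $G\Pi G^\top$, give (5).

Otherwise, $|(I-\Pi)g_k|\ge1/4$ for at least half of them. By Lemma 2(i), we may replace $G$ by $G(I-\Pi)$, and we shrink $V$ to these indices. The bounds (4) still hold, and now
$$|V|\ge n/2,\qquad\tfrac14\le|g_k|\le1\ \ (k\in V),\qquad\sum_{k\in V}g_kg_k^\top\preceq D\,I. \tag{6}$$

*Step 3: a face of $\mathcal F$ that is a box away from $O$.* Apply Lemma 3 to $V$, obtaining $\gamma$, groups $I_a$ and vectors $h_a$. Put $f^0_k=d(1,k)$. For $k\in V$, let
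$$\delta_k=\min_{l\in O^c\setminus\{k\}}\{f^0_k-f^0_l+d(k,l)\},$$
and let $l(k)$ attain the minimum. Since $f_l^0<f_k^0+1/2$ for $l\in O^c$, we have $\delta_k\ge1/2$.

Select each element of $\bigcup_aI_a$ independently with probability $1/2$, and keep $k$ if $k$ is selected and $l(k)$ is not. Some outcome gives a set $U$ with
$$|U|\ge ne^{-C_1\ell}/8,\qquad l(k)\notin U\ \text{ for all }k\in U.$$
Replace each $I_a$ by $I_a\cap U$, dropping empty groups. Define
$$\Phi=\{f\in\mathcal F:f_k=f_k^0\text{ for all }k\in O^c\setminus U\},\qquad F_\Phi(\theta)=\max_{f\in\Phi}f^\top\theta.$$
The set $\Phi$ is a face of $\mathcal F$, because $f^0\in\mathcal F$ and every $f\in\mathcal F$ satisfies $f\le f^0$.

The projection of $\Phi$ onto the coordinates in $U$ is exactly the box $\prod_{k\in U}[f_k^0-\delta_k,f_k^0]$. Indeed, the constraints between $k$ and $1$, and between $k$ and $l(k)$, force these bounds. Conversely, any point of the box, completed by $f^0$ on $O^c\setminus U$, is $1$-Lipschitz on $O^c$ by the definition of $\delta_k$. It extends to an element of $\Phi$ by McShane's extension theorem.

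Given $\theta$, let $f^*\in\Phi$ be a measurably chosen maximizer of $f^\top\theta$. Let $\bar f_k$ be an endpoint of the $k$th interval that maximizes $f_k\theta_k$. Comparing $f^*$ with an extension of $\bar f$ to $\Phi$ gives
$$\sum_{k\in U}|\theta_k|\,|f_k^*-\bar f_k|\le2\kappa\sum_{k\in O}|\theta_k|. \tag{7}$$

*Step 4: the priors.* Set
$$t=\sqrt L/\gamma,\qquad\epsilon=\gamma/\sqrt{LD}.$$
Under a reference law $\mathbb P_*$, let $\theta=b+Gx$. Here $x$ is standard normal, the $b_k$ with $k\in U$ are uniform on $[-\pi/t,\pi/t]$, these variables are independent, and $b_k=0$ for $k\notin U$. Let $z_a=\sum_{k\in I_a}e^{it\theta_k}$. For $|s|\le1/2$, define $\mathbb P_s$ by
$$\frac{d\mathbb P_s}{d\mathbb P_*}=\prod_ap_{a,s},\qquad p_{a,s}=\frac{\frac{1+s}2|1+\epsilon z_a|^2+\frac{1-s}2|1-\epsilon z_a|^2}{1+\epsilon^2|I_a|}. \tag{8}$$
Given $x$, the factor $p_{a,s}$ averages to one over $(b_k)_{k\in I_a}$. Thus $\mathbb P_s$ is a probability measure, under which $x$ is still standard normal.

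By (6) and (10), $|I_a|\gamma^2\le D$, so $\epsilon^2|I_a|\le1$. The parallelogram identity then gives $p_{a,s}\ge1/4$. If $\mathbb P_{s,a}$ denotes the law with the $a$th factor removed, it follows that $\mathbb P_{s,a}\le4\mathbb P_s$.

*Step 5: the priors separate the functional.* Differentiating (8) gives
$$\frac d{ds}\mathbb E_sF_\Phi=\sum_a\frac{2\epsilon}{1+\epsilon^2|I_a|}\sum_{k\in I_a}\mathbb E_{s,a}\big[F_\Phi(\theta)\cos(t\theta_k)\big], \tag{9}$$
where the coefficients lie in $[\epsilon,2\epsilon]$. Fix $k\in I_a$ and write
$$F_\Phi(\theta)=(f_k^0-\delta_k/2)\,\theta_k+(\delta_k/2)\,|\theta_k|+H_k(\theta).$$

Under $\mathbb P_{s,a}$, the variable $\theta_k$ has its reference density $\rho$. This density is even, so the linear term contributes nothing to (9). It is the convolution of a normal density of variance in $[1/16,1]$ with a law on $[-1,1]$. Hence $\rho(0)\ge c$, and the third derivative of $v\rho(v)$ has $L^1$ norm at most $C$. Three integrations by parts give
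$$2\int_0^\infty v\rho(v)\cos(tv)\,dv=-2\rho(0)t^{-2}+O(t^{-3})\le-ct^{-2},$$
because $t\ge\sqrt L$ is large.

To treat $H_k$, condition on $x$ and on all coordinates of $b$ except $b_k$. Then $\theta_k$ is uniform over one period of the cosine, and $H_k$ is Lipschitz in $\theta_k$ with derivative $f_k^*-\bar f_k$ almost everywhere. The cosine has mean zero, so its correlation with $H_k$ is at most the oscillation of $H_k$ over the period. Therefore, for every $\zeta>0$,
$$\big|\mathbb E_{s,a}[H_k\cos(t\theta_k)]\big|\le\frac{2\pi}t\,\mathbb E_{s,a}|f_k^*-\bar f_k|\le\frac Ct\Big(\zeta\delta_k+\frac1\zeta\,\mathbb E_s\big[|\theta_k|\,|f_k^*-\bar f_k|\big]\Big).$$
In the last step we split according to whether $|\theta_k|\le\zeta$, and used $\rho\le C$ and $\mathbb P_{s,a}\le4\mathbb P_s$.

Sum over $k$, use (7), and take $\zeta$ to be a small constant multiple of $1/t$. We find
$$\frac d{ds}\mathbb E_sF_\Phi\le-\frac{c\epsilon}{t^2}\sum_{k\in U}\delta_k+C\epsilon\kappa\,w(O).$$
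Here $\sum_U\delta_k\ge|U|/2$ and $|U|/t^2\ge ne^{-3C_1\ell}/(8L)$. By (4) and the choice of $\Lambda$, the last term is negligible for large $K$. Integrating over $s$ yields
$$\mathbb E_{-1/2}F_\Phi-\mathbb E_{1/2}F_\Phi\ge c\epsilon|U|/t^2\ge nK^{-1/6}e^{-C\ell}.$$

*Step 6: conclusion.* By (4) and $\Lambda^{2\kappa}\le K$, we have $(\mathbb E_sF_\Phi^2)^{1/2}\le K^3$. By Lemma 4, the laws of $Y$ under the priors $\mathbb P_{\pm1/2}$ are within $K^{-20}$ in total variation. Parts (ii) and (iii) of Lemma 2 give
$$2\mathcal R(F,\Sigma)\ge nK^{-1/6}e^{-C\ell}-2K^{-7},$$
which proves (5). □

#### A.2.1 Lemmata used in the proof of Theorem 2

**Lemma 2.**

(i) *If $\Sigma'\preceq\Sigma$, then $\mathcal R(H,\Sigma')\le\mathcal R(H,\Sigma)$.*

(ii) *If $\Phi$ is a face of $\mathcal F$, then $\mathcal R(F_\Phi,\Sigma)\le\mathcal R(F,\Sigma)$.*

(iii) *Let $\theta_\pm$ be random vectors independent of $\xi$, with $\mathbb EH(\theta_\pm)^2\le v^2$. If the laws of $\theta_\pm+\xi$ are within $\eta$ in total variation, then*
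$$2\mathcal R(H,\Sigma)\ge|\mathbb EH(\theta_+)-\mathbb EH(\theta_-)|-2v\sqrt\eta.$$

*Proof.* For (i), add independent noise to the observation.

For (ii), let $\theta_0$ expose $\Phi$, and let $\Theta$ be compact. Since $\mathcal F$ is a polytope, $F(\lambda\theta_0+\theta)=\lambda F(\theta_0)+F_\Phi(\theta)$ on $\Theta$ for large $\lambda$. Translating the data turns an estimator of $F$ on $\lambda\theta_0+\Theta$ into an estimator of $F_\Phi$ on $\Theta$.

Part (iii) is a form of the method of two fuzzy hypotheses [16]. Couple the two experiments so that their observations agree on an event $E$ of probability at least $1-\eta$. On $E\cap\{\theta_+,\theta_-\in\Theta\}$, the two errors of any estimator sum to at least $|H(\theta_+)-H(\theta_-)|$. Letting $\Theta$ increase to the whole space gives $2\mathcal R\ge\mathbb E[|H(\theta_+)-H(\theta_-)|\mathbb 1_E]$. By Cauchy–Schwarz, the complement of $E$ contributes at most $2v\sqrt\eta$. □

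**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $(g_k)_{k\in V}$ be at most $K$ vectors with norms in $[1/4,1]$. Then there exist $\gamma\in[e^{-C_1\ell},1]$, disjoint sets $I_a\subseteq V$ of total size at least $e^{-C_1\ell}|V|$, and vectors $h_a$ with $|h_a|\le1$, such that*
$$|\langle h_a,g_k\rangle|\ge\gamma\ \ (k\in I_a),\qquad|\langle h_a,g_k\rangle|\le\gamma/L\ \ (k\in I_{a'},\ a'\ne a). \tag{10}$$

*Proof.* Let $J=\lceil\sqrt{\log K/\log\log K}\rceil$ and $\gamma_j=L^{-j}/16$. Put
$$n_j(k)=\#\{a\in V:|\langle g_a,g_k\rangle|\ge\gamma_j\}.$$
Since $1\le n_0(k)\le\dots\le n_J(k)\le K$, each $k$ has an index $j<J$ with $n_{j+1}(k)\le K^{1/J}n_j(k)$. For this index, there is $q\in\{2^{-1},\dots,2^{-\lceil\log_2K\rceil-1}\}$ with $1/4<q\,n_{j+1}(k)\le1/2$. One pair $(j,q)$ works for a fraction at least $c/(J\log K)$ of all $k$. Fix this pair.

Declare each $a\in V$ a center independently with probability $q$. Put $k$ in $I_a$ if $a$ is the only center with $|\langle g_a,g_k\rangle|\ge\gamma_{j+1}$, and moreover $|\langle g_a,g_k\rangle|\ge\gamma_j$. Then (10) holds with $h_a=g_a$ and $\gamma=\gamma_j$. Each $k$ for which $(j,q)$ works is assigned to a group with probability
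$$q\,n_j(k)(1-q)^{n_{j+1}(k)-1}\ge K^{-1/J}/8.$$
Since $K^{1/J}$, $L^J$ and $J\log K$ are all at most $e^{C\ell}$, some choice of centers has the required properties. □

**Lemma 4.** *The laws of $Y$ under the priors $\mathbb P_{1/2}$ and $\mathbb P_{-1/2}$ in (8) are within $K^{-20}$ in total variation.*

*Proof.* For a vector of signs $\sigma=(\sigma_a)$, let
$$\psi_\sigma=\prod_a\frac{1+\sigma_a\epsilon z_a}{\sqrt{1+\epsilon^2|I_a|}}=\sum_S\sigma_S\sqrt{\mu(S)}\;e^{itb_S+it\langle g_S,x\rangle}.$$
Here $S$ runs over the subsets of $U$ that meet each group at most once, and $\sigma_S$ is the product of the signs of the groups it meets. Also $b_S=\sum_{k\in S}b_k$, $g_S=\sum_{k\in S}g_k$, and
$$\mu(S)=\epsilon^{2|S|}\Big/\prod_a(1+\epsilon^2|I_a|).$$
This is a probability distribution under which the sets $S\cap I_a$ are independent and $\mu(k\in S)\le\epsilon^2$.

The two priors are mixtures, with the same weights, of the densities $|\psi_\sigma|^2$ and $|\psi_{-\sigma}|^2$. It suffices to compare these for fixed $\sigma$. Splitting the sum by the parity of $|S|$, write $\psi_{\pm\sigma}=\psi_0\pm\psi_1$.

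*Decoding the parity.* Let $S\sim\mu$ and, given $S$, let $\omega\sim\mathcal N(tg_S,I/2)$. For each group,
$$t^{-1}\langle h_a,\omega\rangle=\langle h_a,g_{S\cap I_a}\rangle+X_a+N_a,\qquad X_a=\sum_{a'\ne a}\langle h_a,g_{S\cap I_{a'}}\rangle,$$
where $N_a$ is centered normal with variance at most $\gamma^2/(2L)$. The summands of $X_a$ are independent and bounded by $\gamma/L$. By (6), their total variance is at most $\epsilon^2D=\gamma^2/L$. Bernstein's inequality and the Gaussian tail bound give
$$\mathbb P(|X_a-\mathbb EX_a|\ge\gamma/4)+\mathbb P(|N_a|\ge\gamma/4)\le4e^{-L/38}.$$

Declare that $S$ meets $I_a$ when $|t^{-1}\langle h_a,\omega\rangle-\mathbb EX_a|\ge\gamma/2$. By (10), all these decisions are correct except with probability $\eta_0\le4Ke^{-L/38}$, and together they determine $|S|$. So there is a set $\Omega$ with
$$\mathbb P(|S|\text{ odd},\ \omega\in\Omega)+\mathbb P(|S|\text{ even},\ \omega\notin\Omega)\le\eta_0. \tag{11}$$

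*From decoding to total variation.* Write $\xi=GZ$ and $y=x+Z$. Then $Y=b+Gy$, so it suffices to compare the laws of $(b,y)$. Under $\mathbb P_*$, the vector $b$ is independent of $(x,y)$, and $x$ given $y$ has the density $\varphi_y$ of $\mathcal N(y/2,I/2)$. For $j=0,1$, regard $\chi_j=\psi_j\sqrt{\varphi_y}$ as a function of $x$. Since $|\psi_\sigma|^2-|\psi_{-\sigma}|^2=4\,\mathrm{Re}(\psi_0\overline{\psi_1})$, the total variation distance is at most
$$2\,\mathbb E_*\big|\langle\chi_0,\chi_1\rangle_{L^2(dx)}\big|.$$
Let hats denote the unitary Fourier transform in $x$. By Plancherel's theorem,
$$|\langle\chi_0,\chi_1\rangle|\le\|\widehat\chi_0\|_2\,\|\mathbb 1_\Omega\widehat\chi_1\|_2+\|\mathbb 1_{\Omega^c}\widehat\chi_0\|_2\,\|\widehat\chi_1\|_2.$$

For every $y$, the squared modulus of the Fourier transform of $e^{it\langle g_S,x\rangle}\sqrt{\varphi_y(x)}$ is the density $n_S$ of $\mathcal N(tg_S,I/2)$. The characters $e^{itb_S}$ are orthonormal under $\mathbb P_*$. Therefore
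$$\mathbb E_*|\widehat\chi_j(\omega)|^2=\sum_{|S|\equiv j\ (\mathrm{mod}\ 2)}\mu(S)\,n_S(\omega).$$
It follows that $\mathbb E_*\|\widehat\chi_j\|_2^2\le1$. By (11), both $\mathbb E_*\|\mathbb 1_\Omega\widehat\chi_1\|_2^2$ and $\mathbb E_*\|\mathbb 1_{\Omega^c}\widehat\chi_0\|_2^2$ are at most $\eta_0$. Cauchy–Schwarz now bounds the total variation distance by $4\sqrt{\eta_0}\le K^{-20}$. □

### A.3 Proof of Proposition 1

The estimator $W(\widehat\alpha,\widehat\beta)$ gives the upper bound. For the lower bound, let $\rho(T,T')$ have maximum risk $\delta<\infty$, and suppose that we observe $T$ under $\alpha$. Let $T_\alpha$ and $T'_\beta$ denote fresh statistics, computed from samples with the indicated weights. Define $\phi(\beta)=\mathbb E[\rho(T,T'_\beta)\mid T]$. This is a polynomial in $\beta$, and we let $\widehat\alpha$ minimize it over $\Delta_K$.

For every $\beta$, the triangle inequality along $T_\alpha,T'_\alpha,T,T'_\beta$ gives
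$$W(\alpha,\beta)\le\delta+\mathbb E\rho(T_\alpha,T'_\beta)\le2\delta+\phi(\alpha)+\phi(\beta).$$
Take $\beta=\widehat\alpha$. Since $\phi(\widehat\alpha)\le\phi(\alpha)$ and $\mathbb E\phi(\alpha)\le\delta$, we get $\mathbb EW(\alpha,\widehat\alpha)\le4\delta$. □

### A.4 Proof of Theorem 3

*Construction.* Let $m=\lfloor K^{2/3}\rfloor$, let $G$ be as in Theorem 1, and let $P$ be the orthogonal projection onto its range. Let $q\in[K,2K)$ be a power of two, and let $\mathsf H\in\{\pm1\}^{q\times K}$ consist of $K$ columns of a Hadamard matrix.

With probability tending to one, the following hold for all $x$, $j$ and $k$:
$$\tfrac12\sqrt K|x|\le|Gx|\le2\sqrt K|x|,\qquad\|Gx\|_1\ge\tfrac12K|x|,\qquad|g_k|\le2\sqrt m,$$
$$|(\mathsf HP)_{jk}|\le C\sqrt{m\log K/K}.$$
The first three bounds are standard for Gaussian matrices. For the last, a fixed unit vector $v$ satisfies $\big||Pv|^2-m/K\big|\le C\sqrt{m\log K}/K$ except with probability $K^{-3}$. Polarization and a union bound over the pairs $(j,k)$ give the claim.

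Fix $G$ with these properties for which Theorem 1 also holds, and define
$$B=\frac12\mathsf H\big(I-P+K^{-1/3}P\big),\qquad A=\frac1{2q}\begin{pmatrix}\mathbb 1\mathbb 1^\top+B\\ \mathbb 1\mathbb 1^\top-B\end{pmatrix}.$$
We have $B_{jk}=\mathsf H_{jk}/2+O(K^{-1/6}\sqrt{\log K})$. This gives the distances stated in Remark 1, and it gives $|B_{jk}|\le3/4$ for large $K$. Moreover,
$$B^\top B=\frac q4\big(I-P+K^{-2/3}P\big). \tag{12}$$
The columns of $A$ are therefore linearly independent probability vectors.

*Upper bound for the distance.* Put $\theta=\alpha-\beta$, so that $W(\alpha,\beta)=\|\theta\|_1/2$. We clip our estimator to $[0,1]$, so changing the law of its input by $\eta$ in total variation changes its risk by at most $\eta$.

At a cost of $2e^{-cN}$, we may use samples of independent $\mathrm{Poisson}(N/2)$ sizes. Let $X$ and $X'$ be their count vectors, and put
$$V_j=X_j-X_{q+j}-X'_j+X'_{q+j},\qquad j\in[q].$$
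These variables are independent, with means $N(B\theta)_j/(2q)$ and common variance $N/q$.

We use the following bound of Rio [15]. If $\zeta_i$ are independent and centered, with total variance $v$, then the squared quadratic Wasserstein distance between $\sum_i\zeta_i$ and $\mathcal N(0,v)$ is at most $C\sum_i\mathbb E\zeta_i^4/v$. Each $V_j$ is compound Poisson with jumps $\pm1$. When it is centered and split into more and more i.i.d. pieces, the sum of the fourth moments tends to its variance. Hence $V_j$ is within an absolute constant, in this distance, of the normal law with the same mean and variance.

Add independent $\mathcal N(0,N/q)$ noise to each $V_j$. By convexity, the Kullback–Leibler divergence from the corresponding normal law is then at most $Cq/N$ per coordinate. By Pinsker's inequality, at a total cost of $CK/\sqrt N$, we may assume after rescaling that we observe $\mathcal N(B\theta,(8q/N)I_q)$.

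By (12), the least squares estimate is then $\theta+\xi_1+\xi_2$, with independent errors
$$\xi_1\sim\mathcal N\big(0,\tfrac{32}N(I-P)\big),\qquad\xi_2\sim\mathcal N\big(0,\tfrac{32}NK^{2/3}P\big).$$
We have $\mathbb E\|\xi_1\|_1\le CK/\sqrt N$. Since $GG^\top/m\succeq K^{1/3}P/4$, we can add independent noise to raise the covariance of $\xi_2$ to $\sigma^2GG^\top/m$, where $\sigma^2=128K^{1/3}/N$. Conditionally on $\xi_1$, Theorem 1 estimates $\|\theta+\xi_1\|_1$ with error at most $C\sigma K^{5/6}\le CK/\sqrt N$. This proves the bound on $R_N^{\rm d}$.

*Lower bound for the weights.* Consider the unit sphere of the subspace $\{x:\mathbb 1^\top Gx=0\}$. At least half of it, by measure, satisfies $\|Gx\|_\infty\le C\sqrt{\log K}$. Caps of radius $1/2$ have measure at most $e^{-cm}$. So this part of the sphere contains at least $e^{cm}/2$ points $x_a$ at mutual distances at least $1/2$.

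For $\varrho\le c/\sqrt{\log K}$, the vectors $\alpha_a=(\mathbb 1+\varrho Gx_a)/K$ lie in $\Delta_K$, and $W(\alpha_a,\alpha_{a'})\ge\varrho/8$ for $a\ne a'$. All entries of $A$ are at least $1/(8q)$, so (12) gives
$$\chi^2(A\alpha_a\,\|\,A\mathbb 1/K)\le\frac4q\,\big|B(\alpha_a-\mathbb 1/K)\big|^2\le4\varrho^2K^{-5/3}.$$
Fano's inequality [16] yields $R_N^{\rm w}\ge c\varrho$ whenever $N\varrho^2K^{-5/3}\le cm$. This holds for $\varrho\le cK^{7/6}/\sqrt N$. □

### A.5 Proof of Theorem 4

Let $\Delta^\circ=\{\alpha\in\Delta_K:\min_k\alpha_k\ge1/(2K)\}$. For $\alpha\in\Delta^\circ$, put
$$J_\alpha=A^\top\mathrm{diag}(A\alpha)^{-1}A,\qquad B_\alpha=J_\alpha^{-1}A^\top\mathrm{diag}(A\alpha)^{-1}.$$
Then $B_\alpha A=I$ and $J_\alpha\alpha=\mathbb 1$. If $X\sim\mathrm{Multinomial}(1;A\alpha)$, the covariance of $B_\alpha X$ is $J_\alpha^{-1}-\alpha\alpha^\top$. Let $\Sigma_\alpha$ be this matrix with its first row and column deleted.

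Since $(J_\alpha^{-1}-\alpha\alpha^\top)J_\alpha\theta=\theta$ whenever $\mathbb 1^\top\theta=0$, the matrix $\Sigma_\alpha$ is the inverse Fisher information for $(\alpha_2,\dots,\alpha_K)$. Let $\xi_\alpha\sim\mathcal N(0,\Sigma_\alpha)$, and let $\alpha^*$ attain
$$\mathcal W=\max_{\alpha\in\Delta^\circ}\mathbb EF(\xi_\alpha).$$

*The weights.* Use half of the sample to compute a least squares estimate $\bar\alpha\in\Delta_K$. It satisfies $\|\bar\alpha-\alpha\|_\infty\le1/K$ except with probability exponentially small in $N$, uniformly over $\alpha\in\Delta_K$. On this event, $\tilde\alpha=(\bar\alpha+\mathbb 1/K)/2\in\Delta^\circ$ satisfies $A\alpha\le2A\tilde\alpha$ entrywise. So every variance under $A\alpha$ is at most twice its value under $A\tilde\alpha$.

Let $\widehat r$ be the frequency vector of the other half. Given the first half, $B_{\tilde\alpha}\widehat r$ is unbiased for $\alpha$, and its last $K-1$ coordinates have covariance at most $4\Sigma_{\tilde\alpha}/N$. Its summands are uniformly bounded and $F$ is a norm, so the central limit theorem gives
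$$\sqrt N\,\mathbb EF(B_{\tilde\alpha}\widehat r-\alpha)\le2\mathcal W+o(1)$$
uniformly in $\alpha$. Projecting onto $\Delta_K$ in the norm $F$ at most doubles the error. Hence
$$\limsup_N\sqrt N\,R_N^{\rm w}\le4\mathcal W. \tag{13}$$

*The distance.* Fix $\beta=\alpha^*$ and let $\alpha=\alpha^*+\theta/\sqrt N$ with $\mathbb 1^\top\theta=0$. Then $\sqrt N\,W(\alpha,\beta)=F(\theta)$, and the model is locally asymptotically normal.

Take nearly minimax estimators along a subsequence attaining $\liminf_N\sqrt NR_N^{\rm d}$, which is finite by (13). By tightness and Le Cam's third lemma, $\sqrt N\,\widehat W$ converges in law under every $\theta$ along a further subsequence. By the representation theorem [17, Theorem 7.10], these limits are the laws of a single randomized estimator in the experiment $\mathcal N(\theta,\Sigma_{\alpha^*})$. The portmanteau lemma bounds its risk at every $\theta$, and so
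$$\liminf_N\sqrt N\,R_N^{\rm d}\ge\mathcal R(F,\Sigma_{\alpha^*}). \tag{14}$$
Combining (13) and (14) with Theorem 2 completes the proof. □

## References

[1] Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* **18**(21) 1–38.

[2] Bing, X., Bunea, F. and Niles-Weed, J. (2022). The Sketched Wasserstein Distance for mixture distributions. arXiv:2206.12768, original version.

[3] Bing, X., Bunea, F. and Niles-Weed, J. Estimation and inference for the Wasserstein distance between mixing measures in topic models. arXiv:2206.12768, revised version.

[4] Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* **162** 73–141.

[5] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

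[6] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[7] Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* **64** 6672–6706.

[8] Jordan, S. P., Shutty, N., Wootters, M. et al. (2024). Optimization by decoded quantum interferometry. arXiv:2408.08292.

[9] Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

[10] Kolmogorov, A. N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* **14** 303–326.

[11] Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

[12] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[13] Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* **28** 2663–2688.

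[14] Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56**(6), Article 34.

[15] Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. Henri Poincaré Probab. Stat.* **45** 802–817.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[17] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[19] Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
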